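# A Short Proof of the Query Trade-off for Learning DFA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balcázar, Díaz, Gavaldà and Watanabe proved that a deterministic finite automaton with $n$ states can be learned with $n/h$ equivalence queries, at the cost of a factor $2^h$ in membership queries. We derive this theorem from one short lemma, without assuming Angluin's algorithm or any result on conformance testing. The lemma also yields their $O(n/\log n)$ time parallel learner. We include direct proofs of their lower bounds, and raise the bound on query alternations from $\Omega(n/\log^2 n)$ to the optimal $\Omega(n/\log n)$.

## 1. Introduction

In query learning, a learner identifies an unknown language by questioning a teacher. A membership query asks about one word. An equivalence query proposes a hypothesis, and receives a counterexample if the hypothesis is wrong. For deterministic finite automata (dfa), the basic facts are due to Angluin. We quote them as background only.

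**Proposition 1.1.** [1, 2, 3] Dfa can be learned in polynomial time when both kinds of queries are available, but not from either kind alone.

Angluin's algorithm may ask about $n$ equivalence queries on a target with $n$ states. Balcázar, Díaz, Gavaldà and Watanabe [4, Theorem 4.1] reduced this number to $n/h$, for any $h$, using $2^h$ times a polynomial number of membership queries. We take this trade-off, with its parallel form [4, Theorem 5.4], as the main theorem of their paper. They returned to these questions in [5, 6, 7], and Bshouty, Goldman, Hancock and Matar [9] also studied how few equivalence queries suffice. The full texts of those four papers were not available to us, so we compare our proof with the following two.

The proof in [4] starts from Angluin's algorithm and its analysis. It then shows, through three claims, that every sufficiently small dfa agreeing with an enlarged observation table is isomorphic to the hypothesis. The shortest alternative we know replaces that isomorphism lemma by the completeness of the W-method of Vasilevskii [17] and Chow [11]. Completeness in turn takes a reachability argument and a bisimulation argument; see [12, Section 3], and [16] for a generalization. Both routes show that *the next hypothesis has $h$ more states*. Both therefore need a correct base learner, hypotheses that are minimal and agree with the data, and a theorem comparing two automata.

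We count instead the classes into which the learner's test words divide the states of the *target*. Each word is given a depth, and prepending a letter raises the depth by at most one. Every counterexample has a suffix of depth at least $h$. Hence it has suffixes of depths $1,\dots,h$, and each of them splits a class. This one argument gives both correctness and the query bound. We never need to show that a hypothesis is minimal, that it agrees with earlier answers, or that it is larger than its predecessor.

The ingredients of the algorithm are known. Lookahead comes from [4], and storing all suffixes of a counterexample comes from Maler and Pnueli [13]. The first paragraph of the proof of Lemma 3.2 is the counterexample analysis of Rivest and Schapire [15], and the relations $\sim_j$ are successive refinements in the manner of Moore [14]. Our contribution is the count by depth.

Section 3 proves the trade-off and the corresponding lower bound. Section 4 treats parallel learning, where the same count replaces both the table pruning of [4] and two lemmas whose proofs are deferred there. Section 5, which is independent of these, treats the remaining topic of [4], query alternations.

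## 2. Preliminaries

The alphabet is $\Sigma=\{0,1\}$, the empty word is $\lambda$, and logarithms are binary. We write $\|A\|$ for the size of a set and $\mathrm{Suf}(w)$ for the set of suffixes of $w$. Automata are complete. For a language $L$ and a dfa $H$, the bits $L(x)$ and $H(x)$ indicate membership and acceptance.

**The learning model.** We use bounded learning, as in [4]. The learner receives $n$ and $m$. The target language $L$ is accepted by an unknown dfa $M$ with at most $n$ states. A membership query $x$ returns $L(x)$. An equivalence query is a dfa $H$; it returns a word $w\in\Sigma^{\le m}$ with $H(w)\ne L(w)$, or "yes" if there is none. The learner must output a dfa that agrees with $L$ on $\Sigma^{\le m}$. Costs are worst-case over these targets and all teachers, and "polynomial" means polynomial in $n+m$.

Our algorithms also learn exactly in Angluin's model, with $m$ read as the length of the longest counterexample.

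In lower bounds we assume that no query is repeated, since deleting repetitions increases none of the query costs. Thus any sequence of answers that is correct for a target is produced by some teacher.

**Separation.** A word $v$ *separates* $x$ and $y$ if $L(xv)\ne L(yv)$. For a set $E$ of words, "no word of $E$ separates $x$ and $y$" is an equivalence relation on $\Sigma^*$. Let $c(E)$ be its number of classes. Words leading to the same state of $M$ cannot be separated. Hence
$$1\le c(E)\le n,$$
and any set of pairwise separated words has at most $n$ elements.

## 3. Trading Equivalence Queries for Membership Queries

The main theorem is the following.

**Theorem 3.1.** There is a learner for dfa that, for all $n,m,h>0$,

(a) asks at most $\lfloor (n-1)/h\rfloor$ equivalence queries,

(b) asks at most $2^{h+1}n(nm+1)$ membership queries, and

(c) after reading its input, runs in time polynomial in the number of its queries.

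Its hypotheses have at most $n$ states.

**Remark.** If reading the input is charged in (c), then $n+m$ idle membership queries pay for it. For a larger alphabet, the same proof gives (b) with $2\|\Sigma\|^h$ in place of $2^{h+1}$.

The learner keeps finite sets of words $S$ and $E$, both containing $\lambda$. Write
$$x\sim_j y \quad\text{if no word of } \Sigma^{\le j}E \text{ separates } x \text{ and } y .$$
These relations become finer as $j$ grows, and $x\sim_{j+1}y$ implies $xa\sim_j ya$ for every letter $a$.

A *match* for a word $x$ is a word $s\in S$ with $s\sim_{h-1}x$. If every word of $S\Sigma$ has a match, define the dfa $H(S,E)$ as follows. Its states are the words of $S$, its initial state is $\lambda$, and its accepting states are those in $L$. On the letter $a$ it moves from $s$ to any one match for $sa$.

**Lemma 3.2.** If $H=H(S,E)$ and $H(w)\ne L(w)$, then $c(E\cup\mathrm{Suf}(w))\ge c(E)+h$.

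**Proof.** Let $s_0,\dots,s_\ell$ be the run of $H$ on $w=a_1\cdots a_\ell$. The sequence of bits $L(s_i\,a_{i+1}\cdots a_\ell)$, $0\le i\le\ell$, begins with $L(w)$ and ends with $H(w)$, so two consecutive bits differ. Thus, for some $i$, a suffix of $w$ separates $s_{i-1}a_i$ and $s_i$, although $s_{i-1}a_i\sim_{h-1}s_i$.

Define the *depth* $d(v)$ of a word $v$ as the least $j\ge0$ such that $v$ separates no pair $x\sim_j y$. It exists because $v\in\Sigma^{\le |v|}E$. The words of $E$, including $\lambda$, have depth $0$, and the suffix just found has depth at least $h$. Since $x\sim_{j+1}y$ implies $xa\sim_j ya$, we have
$$d(av)\le d(v)+1 .$$
Therefore $w$ has suffixes $v_1,\dots,v_h$ with $d(v_j)=j$.

The word $v_j$ separates some pair $x\sim_{j-1}y$. No word of $E\cup\{v_1,\dots,v_{j-1}\}$ separates that pair, because all these words have depth less than $j$. So each of $v_1,\dots,v_h$, added in turn, increases the number of classes. □

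**Proof of Theorem 3.1.** The learner is shown in Figure 1. The answers obtained in line 1 determine all matches and accepting states.

> Start with $S=E=\{\lambda\}$ and repeat:
>
> 1. Ask all words of $S\Sigma^{\le h}E$ that have not been asked before.
> 2. If some word of $S\Sigma$ has no match, add one such word to $S$ and return to line 1.
> 3. If $\lfloor (n-1)/h\rfloor$ counterexamples have been received, output $H(S,E)$ and halt.
> 4. Ask $H(S,E)$. On "yes", output it and halt. On a counterexample $w$, add $\mathrm{Suf}(w)$ to $E$.
>
> *Figure 1: The sequential learner.*

The words of $S$ are pairwise separated, so $\|S\|\le n$. Line 3 enforces (a), so the algorithm halts. By Lemma 3.2, each counterexample increases $c(E)$ by at least $h$. If the output in line 3 were wrong on some word, the lemma would give a set with at least $1+(\lfloor (n-1)/h\rfloor+1)h>n$ classes. Hence the output is correct.

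The number of membership queries is $N=\|S\Sigma^{\le h}E\|$, for the final $S$ and $E$. Since $\|E\|\le nm+1$, we get (b).

For (c), each of $S$, $\Sigma^{\le h}$ and $E$ has at most $N$ elements. Their words are shorter than $N$, since each set is closed under prefixes or under suffixes. Every pass but the last enlarges $S$ or $E$. So there are at most $2N$ passes, each taking time polynomial in $N$. □

This completes the proof of the main theorem. For the lower bound we use the adversary of [4, Theorem 4.5]. We let the learner ask its queries in *batches*, so that the result applies to parallel learners without the reduction of Bshouty and Cleve [8] used in [4].

**Theorem 3.3.** Let $\ell=\lfloor (n-2)/m\rfloor$. On input $\langle n,m\rangle$, every learner has a run with at least $2^m$ queries, or with at least $\ell$ batches that contain an equivalence query.

**Remark.** In particular, a sequential learner needs $\ell$ equivalence queries or $2^m-\ell$ membership queries. This is the form stated in [4].

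**Proof.** Assume $\ell\ge1$. Any set of at most $\ell$ words of length $m$ is a legal target, since its prefix tree and a dead state have at most $\ell m+2\le n$ states.

The adversary keeps a set $A\subseteq\Sigma^m$, initially empty. Call a word *used* once it has been a membership query or a counterexample. Adding an unused word to $A$ preserves the correctness of all previous answers.

If the next batch reaches either bound in the theorem, we stop and take $A$ as the target. Otherwise, answer its membership queries according to $A$, and give a counterexample to each hypothesis that differs from $A$ on $\Sigma^{\le m}$. If hypotheses remain, add one unused word of $\Sigma^m$ to $A$ and return it to all of them. Such a word exists because each query uses at most one word.

Suppose the learner halts without reaching either bound. Then $\|A\|<\ell$ and some $w\in\Sigma^m$ is unused. Both $A$ and $A\cup\{w\}$ are legal targets consistent with all answers, and the output is wrong for one of them. □

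**Corollary 3.4.** For polynomial time learning of dfa, $\Theta(n/\log n)$ equivalence queries are necessary and sufficient.

**Proof.** For sufficiency, take $h=\lceil\log n\rceil$. If a learner asks at most $(n+m)^d$ queries, take $m=\lceil(d+1)\log n\rceil$ in Theorem 3.3. Then $(n+m)^d<2^m$ for large $n$. □

## 4. Parallel Learning

The model is the CRCW PRAM. As in [4], words are stored one letter per cell, and each processor can ask a query in one step by giving its addresses. Processors know their indices and do address arithmetic at unit cost.

**Theorem 4.1.** With polynomially many processors, a CRCW PRAM can learn dfa in time $O(n/\log n)$, and cannot do so in time $o(n/\log n)$.

The obstacle in Figure 1 is line 2, which gains only one word at a time. Following [4], we look ahead on that side too. The next observation is essentially the reachability step of the W-method [11, 17].

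**Lemma 4.2.** Suppose that the words of $P$ lead to distinct states of $M$. Let $p\in P$, and suppose that $pa_1\cdots a_h$ leads to a state reached by no word of $P\Sigma^{<h}$. Then the words of $P$, together with the words $pa_1\cdots a_j$ for $1\le j\le h$, lead to $\|P\|+h$ distinct states.

**Proof.** Otherwise some $pa_1\cdots a_j$ leads to the same state as a word $x\in P\Sigma^{<j}$. Then $xa_{j+1}\cdots a_h\in P\Sigma^{<h}$ leads to the same state as $pa_1\cdots a_h$, a contradiction. □

**Proof of Theorem 4.1.** Let $n\ge2$ and $h=\lceil\log n\rceil$, and consider Figure 2.

> Start with $P=E=\{\lambda\}$ and repeat:
>
> 1. Put $S=P\Sigma^{<h}$ and ask all words of $S\Sigma^{\le h}E$.
> 2. If some word of $S\Sigma$ has no match, write one such word as $pa_1\cdots a_h$ with $p\in P$. Add $pa_1\cdots a_j$ to $P$ for $1\le j\le h$, and return to line 1.
> 3. Ask $H(S,E)$. On "yes", output it and halt. On a counterexample $w$, add $\mathrm{Suf}(w)$ to $E$.
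>
> *Figure 2: The parallel learner.*

*Number of passes.* An unmatched word of $S\Sigma$ lies outside $S$, so it has the form required in line 2. It is separated from every word of $S$, so Lemma 4.2 applies. Thus the words of $P$ always lead to distinct states. By the two lemmas, every pass but the last increases $\|P\|$ or $c(E)$ by at least $h$. Neither quantity decreases or exceeds $n$. Hence the learner receives "yes" within $2n/h+1$ passes.

*Implementation.* Store $P$, $E$ and $S$ as lists beginning with $\lambda$, allowing repetitions, with $S$ indexed by $P\times\Sigma^{<h}$. Then $S$ has fewer than $2n^2$ entries and $E$ has at most $nm+1$. Since $P$ is prefix-closed, all words involved have length $O(n+m)$. The list $\Sigma^{\le h}$ and the binary numerals below $2n^2$ are prepared once, in time $O(\log n)$.

With concurrent writes, a conjunction of polynomially many bits takes constant time. So does finding the first 1 in a list, using one conjunction per position. A pass therefore consists of the following constant time steps.

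- Write the query words, with one processor per letter, and ask them.
- For every $x\in S\cup S\Sigma$ and $s\in S$, decide whether $x\sim_{h-1}s$ by one conjunction.
- Find the first unmatched word of $S\Sigma$, or else the first match of each such word.
- In the former case, append $h$ words to $P$. In the latter, write the hypothesis with one state per entry of $S$, ask it, and append the nonempty suffixes of the counterexample to $E$. Again, one processor writes each letter.

Because we choose first matches, only entries of $S$ that are first in their $\sim_{h-1}$-class are reachable. There are at most $n$ such entries. To output a dfa with at most $n$ states, delete the others at the end and renumber by prefix sums, in time $O(\log n)$.

*Lower bound.* A PRAM with $(n+m)^d$ processors that halts within $n$ steps asks at most $(n+m)^{d+1}$ queries. For $m=\lceil(d+2)\log n\rceil$ and large $n$, this is less than $2^m$. Each step is a batch, so Theorem 3.3 forces $\lfloor(n-2)/m\rfloor=\Omega(n/\log n)$ steps. □

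## 5. Alternations Between Query Types

We return to sequential learners. A *phase* is a maximal sequence of consecutive queries of one type, and an *alternation* is a change of phase.

**Theorem 5.1.** Let $r\ge0$ and $b,t\ge1$ be integers, and let $n\ge 2^{b+3}t(r+2)$ and $m\ge 4t^2+bt$. On input $\langle n,m\rangle$, every learner has a run in which it

- asks a dfa with more than $2^t$ states, or
- alternates more than $r$ times, or
- asks at least $2^{bt}$ queries.

As in [4], we hide languages that are hard for equivalence queries behind prefixes that the learner has not tried. The hard languages, and the pigeonhole argument for them, adapt Angluin's approximate fingerprints [3]. Her automata compare two words in one coordinate. Ours compare them by a linear hash function, a standard equality test (see [10]).

View $\Sigma^{2t}$ as a vector space over $\mathbf F_2$. For a $b\times 2t$ matrix $Z$ over $\mathbf F_2$, put
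$$K_Z=\{\,xy : x,y\in\Sigma^{2t},\ Zx=Zy\,\}^* .$$
A dfa for $K_Z$ only has to remember its position in the current block and a partial sum in $\mathbf F_2^b$. So $2^{b+2}t$ states and a dead state suffice.

**Lemma 5.2.** For every dfa $H$ with at most $2^t$ states, there is a word $w$ of length $4t^2$ such that $H(w)=K_Z(w)$ for at most a fraction $2^{-bt}$ of the matrices $Z$.

**Proof.** For $j=1,\dots,t$ we choose $x_j,y_j\in\Sigma^{2t}$ so that the vectors $x_j+y_j$ are linearly independent. Let $q$ be the state of $H$ after $x_1x_1\cdots x_{j-1}x_{j-1}$. The span of the previous $j-1$ vectors has $2^{2t-j+1}>2^t$ cosets. So two words from different cosets lead from $q$ to the same state. Call them $x_j$ and $y_j$.

By construction, $H$ reaches the same state on
$$w_1=x_1x_1\cdots x_tx_t \qquad\text{and}\qquad w_0=y_1x_1\cdots y_tx_t .$$
The word $w_1$ lies in every $K_Z$. The word $w_0$ lies in $K_Z$ exactly when $Z$ vanishes on our $t$ independent vectors, which holds for a fraction $2^{-bt}$ of the matrices. Take $w=w_1$ if $H$ rejects both words, and $w=w_0$ if it accepts both. □

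**Proof of Theorem 5.1.** Call the words of length $bt$ *keys*. A union of at most $r+2$ languages $uK_Z$ with distinct keys $u$ is a legal target. Indeed, attaching their automata to the prefix tree of the keys takes at most $(r+2)(bt+2^{b+2}t)+1\le n$ states.

The adversary keeps such a union $A$, initially empty. It stops, without answering, at the first query that fulfils one of the three alternatives. A key is *used* once it is a prefix of an answered membership query or of a counterexample. Fewer than $2^{bt}$ queries are answered, so an unused key always exists.

Membership queries are answered according to $A$. At the start of an equivalence phase, choose an unused key $u$. For each hypothesis of the phase, move its initial state to the state reached by $u$, obtain $w$ from Lemma 5.2, and return $uw$. This word has length at most $m$. It is a counterexample for the target $A\cup uK_Z$, except for at most a fraction $2^{-bt}$ of the matrices $Z$.

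When the phase ends or is stopped, some $Z$ therefore makes all its answers correct. Add $uK_Z$ to $A$. Earlier answers remain correct, since they concerned no word beginning with $u$. At most $r+1$ languages are added in this way, so if the adversary stops, $A$ is a target with the required run.

Otherwise the learner halts first. Take an unused key $u$ and any $Z$. The legal targets $A$ and $A\cup uK_Z$ are both consistent with all answers, and they differ on $u$. So the output is wrong for one of them, a contradiction. □

The first consequence is Theorem 3.1 of [4], whose constant $c'$ can now be taken to be $1/3$ for every $c$.

**Corollary 5.3.** Let $c>1$, let $k$ be sufficiently large in terms of $c$, and let $r\ge0$. On input $\langle(3k^2+2)(r+1),\,2k^2(r+1)\rangle$, every learner has a run in which it asks a dfa with more than $2^{k/3}$ states, alternates at least $r+1$ times, asks at least $c^k$ equivalence queries, or asks at least $2^k$ membership queries.

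**Proof.** Take $b=\lceil3\log(c+2)\rceil$ and $t=\lfloor k/2\rfloor$. For $k\ge2^{b+3}$, the conditions on $n$ and $m$ in Theorem 5.1 hold. Moreover $t\ge k/3$, so $2^{bt}\ge(c+2)^k\ge c^k+2^k$. □

The second consequence improves the bound $\Omega(n/\log^2 n)$ of [4, Theorem 3.3].

**Corollary 5.4.** For polynomial time learning of dfa, $\Theta(n/\log n)$ alternations are necessary and sufficient.

**Proof.** Each equivalence query accounts for at most two alternations, so Corollary 3.4 gives sufficiency.

Suppose a learner runs in time $(n+m)^d$. For large $n$, apply Theorem 5.1 with
$$b=1,\qquad t=\lceil(d+1)\log n\rceil,\qquad m=5t^2,\qquad r=\lfloor n/(16t)\rfloor-2 .$$
The running time is less than $2^t$, so the learner can neither write a dfa with more than $2^t$ states nor ask $2^t$ queries. Hence some run has more than $r=\Omega(n/\log n)$ alternations. □
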